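# Short Proofs for *m*-Confidentiality of Published Values in Privacy-Preserving Data Publishing

Claude

*Autonomous unpublished manuscript*

An adversary who knows how a table was anonymized may learn more than the table shows. Wong, Fu, Wang, and Pei modeled this threat by *m*-confidentiality. Their main theorem says that it is achieved by algorithm MASK, which first *k*-anonymizes a table without reading its sensitive values. In this article, we give a short proof that needs no case analysis or calculation: every rearrangement of the published values within their groups is itself an input that MASK publishes unchanged. As in their model, the guarantee concerns the *published* values, and all assignments that the adversary cannot exclude are equally likely. The corresponding claim for the *original* values is known to be false, and we show that no choice of a positive prior rescues it. We also prove their two NP-completeness theorems with one reduction and one counting formula, for a minimality adversary who knows how many tuples of each original class enter each published class.

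Categories and Subject Descriptors: H.2.0 [**Database Management**]: General—*Security, integrity, and protection*

General Terms: Security, Algorithms, Theory

Additional Key Words and Phrases: Data publishing, *m*-confidentiality, minimality attack, NP-completeness

## 1. INTRODUCTION

A data publisher usually hides individuals by generalizing their *quasi-identifier* (QID), that is, attributes such as age and zip code. The tuples that share a QID value form an equivalence class, or QID-EC. A table is *k-anonymous* if every QID-EC has at least $k$ tuples. It is *m-diverse* if no sensitive value occupies more than a fraction $1/m$ of any QID-EC.

Wong et al. [2007, 2009] showed that diversity alone is not enough. An algorithm that generalizes only when it must reveals that some original class was not diverse. This lets the adversary exclude some ways of assigning the published tuples to individuals. A table is *m-confidential* if, after the exclusions, nobody is linked to a sensitive value with probability above $1/m$. Their remedy, MASK, first *k*-anonymizes the table and then distorts the sensitive values in the classes that are not diverse.

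### 1.1 An Example

Let $k=m=2$. Table I(a) is already 2-anonymous. MASK distorts one value in class $q1$ and publishes column (b), without the names.

Table I. Two Inputs with the Same Output

| Name | QID | (a) input | (b) published | (c) another input |
|---|---|---|---|---|
| Ann | $q1$ | HIV | HIV | non-sensitive |
| Bob | $q1$ | HIV | non-sensitive | HIV |
| Cat | $q2$ | HIV | HIV | HIV |
| Dan | $q2$ | non-sensitive | non-sensitive | non-sensitive |

Can the adversary exclude that the HIV tuple of $q1$ is Bob's? Exchange the *published* values of Ann and Bob, and use the result, column (c), as an input. The QIDs are the same, so the classes are the same. These classes are already 2-diverse, so MASK distorts nothing and releases the same table as before. Hence the exchange cannot be excluded. Our main proof is this argument in general form.

### 1.2 Contributions

First, we prove the main theorem of Wong et al. [2009, Theorem 4], that the tables published by MASK are *m*-confidential (Theorem 2). The proof covers all $k$ and $m$, both global and local recoding, and an adversary who knows the algorithm. It depends on no other result. As in their calculation, the probabilities refer to published values and are uniform over the assignments that are not excluded.

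Second, we state where the guarantee ends. The theorem can also be read as a claim about the values *before* distortion. We do not prove that reading, because it is false [Xiao, Tao, and Koudas 2010]. Theorem 3 gives, for every $m\ge2$, a table on which it fails under every prior that gives the table positive probability.

Third, we prove their Theorems 2 and 3, the NP-completeness of optimal *m*-confidentiality under global and under local recoding, by a single reduction (Theorem 1). The adversary here is their minimality adversary, who knows how many tuples of each original class enter each published class. For membership in NP, one formula (Lemma 1) replaces their dynamic program.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the counting formula, Section 5 states the theorems, and Section 6 concludes. The proofs are in Appendix A.

## 2. RELATED WORK

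The model, the algorithm, and the insight that *k*-anonymization helps by ignoring the sensitive values are due to Wong et al. [2007, 2009]. The journal version contains the only full-length arguments for these theorems that we know of. Its argument for MASK distinguishes distorted from undistorted outputs. It then invokes a separate theorem on binomial counts, which is itself treated in four cases. In comparison, we show that every output is also an undistorted output, so no distinction is needed, and symmetry replaces the counting.

Their argument also has an informal step. It asserts that the adversary cannot reason about the original values, since no prior on the distortions is justified, and from there on it uses the published values. Xiao, Tao, and Koudas [2010] refuted the guarantee for original values with an example in which the posterior is $5/8$ for $m=2$, under a uniform prior. Theorem 3 is a variant of their attack that dispenses with uniformity.

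Rearranging sensitive values within groups is an established idea. It appears in the isomorphic groups of Xiao, Tao, and Koudas [2010], and Cormode et al. [2010] use a symmetry property to bound minimality attacks. Jin et al. [2011] give general techniques for removing disclosure caused by the algorithm. What we add is to rearrange the *output* of MASK and feed it back as an input, which removes the distortion step from the analysis. Kifer [2009] discusses the weaknesses of the uniform model, which we retain.

Reductions from matching problems to anonymization go back to Meyerson and Williams [2004]. Xiao, Yi, and Tao [2010] use 3-dimensional matching for *l*-diversity, and Du et al. [2009] prove hardness of *k*-anonymization with a single attribute. None of these results concerns *m*-confidentiality. Wong et al. [2009] use exact cover, with padding tuples and one taxonomy per set, for global recoding. They use edge partition into 4-cliques for local recoding. Our reduction keeps their idea of encoding sets in taxonomies, but it needs no padding and serves both recodings.

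## 3. PROBLEM DEFINITION

Each tuple of a table $T$ belongs to a different individual, and the order of the tuples in a published table $T^*$ carries no information. An external table $T^e$ lists the QIDs of these individuals, and possibly of others. We are given one or more *sensitive value sets* $s$. A QID-EC is *m-diverse* if, for each $s$, at most a fraction $1/m$ of its tuples have values in $s$.

Each QID attribute has a *taxonomy*, which Wong et al. allow to be any directed acyclic graph. Its leaves are the *ground values*. A *local recoding* replaces each QID entry by itself or by an ancestor. The recoding is *global* if equal values of an attribute are always treated alike.

*Definition* 1 (*Credibility*). An *assignment* gives the tuples of $T^*$ distinct owners from $T^e$. The adversary's knowledge $K$ excludes some assignments, and the remaining ones are equally likely. $Credibility(o,s,K)$ is the probability that individual $o$ owns a tuple of $T^*$ with value in $s$. The table $T^*$ is *m-confidential* if this is at most $1/m$ for all $o$ and $s$.

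This is the probability computed in Wong et al. [2009, Sections 4.1.2 and 4.2.2] and bounded at the end of the proof of their Theorem 4. They use two adversaries, one for MASK and one for the optimization problem.

*Definition* 2 (*Knowledge of the Mechanism*). Under $K^{mech}$, the adversary knows $T^*$, $T^e$, algorithm MASK, and its parameters. S/he may also know any facts about who is in $T$, their QIDs, the *k*-anonymization routine, and the generalized QIDs it gave them. An assignment is excluded exactly when no run of MASK consistent with this knowledge produces $T^*$ with those owners.

*Definition* 3 (*Knowledge of Minimality*). The tuples of a published QID-EC $Q$ that come from one original QID-EC $C$ form a *part* of $Q$. Under $K^{min}$, the adversary knows the members of every $C$ and the size $n_{C,Q}$ of every part, and considers only assignments with these sizes. For a given $s$ and each generalized $Q$, s/he excludes the assignments in which no part of $Q$ violates *m*-diversity for $s$. If this would exclude everything, the rule is not applied to $Q$.

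Definition 3 yields the general formulas of Wong et al. [2009, Section 4]. They leave two cases unspecified: a class spread over several generalized values, and a rule that excludes everything. Definition 3 fixes a convention for both.

*Definition* 4 (*Problem*). Suppose an attribute has $b>1$ ground values. An entry recoded to a node that covers $c$ of them loses $(c-1)/(b-1)$, and the loss is 0 if $b=1$. The loss of a tuple is the weighted sum of the losses of its QID entries, and $Dist(T,T^*)$ is the average over all tuples. *Optimal m-confidentiality* takes as input $T$, the taxonomies, the weights, the sensitive value sets, $m$, and a rational $e$. It asks whether some recoding of the QIDs is *m*-confidential under $K^{min}$ and has $Dist(T,T^*)\le e$.

## 4. CREDIBILITY: A COUNTING FORMULA

Under $K^{min}$, it is easiest to count the excluded cases and subtract them. Let $Q$ have $N$ tuples, of which $x$ have values in $s$. Let its parts have sizes $n_1,\dots,n_u$, and put $b_i=\lfloor n_i/m\rfloor$. Define

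$$P_i(z)=\sum_{j=0}^{b_i}\binom{n_i}{j}z^j,\qquad R_i(z)=\sum_{j=1}^{b_i}\binom{n_i-1}{j-1}z^j,$$

and write $[z^x]$ for the coefficient of $z^x$.

LEMMA 1. *Under $K^{min}$, a given member of part $i$ of $Q$ is linked to $s$ with probability*

$$v_i=\frac{\binom{N-1}{x-1}-[z^x]\,R_i(z)\prod_{h\ne i}P_h(z)}{\binom{N}{x}-[z^x]\prod_{h}P_h(z)}$$

*if $Q$ is generalized, $x\ge1$, and the denominator is nonzero. Otherwise $v_i=x/N$. Writing $v_{C,Q}$ for this value for the part that comes from $C$, every $o\in C$ has*

$$Credibility(o,s,K^{min})=\sum_Q \frac{n_{C,Q}}{|C|}\,v_{C,Q}.$$

*This can be computed exactly in polynomial time.*

For example, take parts of sizes $2,2,10$ with $x=5$ and $m=2$. Then $v_1=(715-450)/(2002-1572)\approx0.616$, in agreement with Wong et al. [2009, Section 4.1.1].

Their example of local recoding, unlike their general formula, tests the whole original class $C$ for a violation. For that variant, let $b_i$ be $\lfloor |C|/m\rfloor$ minus the number of ungeneralized tuples of $C$ with values in $s$. Our proofs are unaffected.

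## 5. ALGORITHM

We first record that an optimal recoding is hard to find.

THEOREM 1. *Optimal m-confidentiality, as in Definitions 3 and 4, is NP-complete under both global and local recoding. This holds already for $m=3$, one sensitive value, and one QID attribute whose taxonomy is a directed acyclic graph.*

MASK does not attempt to optimize. Algorithm 1 restates it, with the diversity parameter set to $m$.

**Algorithm 1.** MASK [Wong et al. 2009]

1. Compute a minimal *k*-anonymous table $T^k$ by a routine that does not read the sensitive attribute. The routine may be global or local, and deterministic or randomized.
2. Let $\mathcal V$ be the set of QID-ECs of $T^k$ that are not *m*-diverse. If $\mathcal V$ is empty, publish $T^k$ and stop. Otherwise, let $\mathcal L$ consist of the $(m-1)|\mathcal V|$ diverse QID-ECs with the largest proportions of $s$. If there are too few, publish nothing and stop.
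3. Let $\mathcal D$ be the distribution of the proportions of $s$ in $\mathcal L$.
4. For each $E\in\mathcal V$, draw $p_E$ from $\mathcal D$ and distort the values in $E$ so that the proportion of $s$ falls to $p_E$, rounding down if necessary. Publish the result.

Every $p_E$ is at most $1/m$, so the output is *m*-diverse. Like the original, this description is written for one set $s$. With several sets, we need only that Step 4 leaves each class *m*-diverse, as Wong et al. require. The choice of the tuples to distort is arbitrary.

### 5.1 Analysis

5.1.1 *m-Confidentiality.* The main theorem is the following.

THEOREM 2. *Every table published by MASK is m-confidential under $K^{mech}$, in the sense of Definition 1.*

5.1.2 *Attack on the Original Values.* Theorem 2 bounds the probability of owning a published sensitive tuple. The probability of having had a sensitive value before Step 4 can be larger.

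THEOREM 3. *For every $m\ge2$ and $k=m$, there is a table $T$ with the following property. Take any prior on the sensitive values of its individuals that gives $T$ positive probability. Given the QIDs, the algorithm, and the output of MASK on $T$, some individual has a sensitive original value with posterior probability greater than $1/m$.*

## 6. CONCLUSION

MASK forms its classes without reading the sensitive values, publishes only diverse tables, and leaves a diverse table undistorted. These three facts suffice for *m*-confidentiality of the published values. They do not bound the posterior of the original values by $1/m$, and a publisher who needs that guarantee needs a different algorithm.

## A. PROOF OF LEMMAS/THEOREMS

PROOF OF LEMMA 1. Fix the individuals in every part. An assignment inside $Q$ selects which $x$ of the $N$ owners receive values in $s$, and each selection arises in $x!\,(N-x)!$ ways. There are $\binom Nx$ selections, and $\binom{N-1}{x-1}$ of them contain a given member of part $i$. If nothing is excluded, the ratio is $x/N$.

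The excluded selections are those with at most $b_h$ members in each part $h$, so they number $[z^x]\prod_hP_h$. Replacing $P_i$ by $R_i$ counts those that contain the given member. Subtraction gives $v_i$.

The rule treats the QID-ECs separately, and the counts depend only on the sizes of the parts. Hence all ways of filling the parts are equally likely, and $o$ lies in $Q$ with probability $n_{C,Q}/|C|$. Finally, all the products have degree at most $N$ and integer coefficients at most $2^N$, so they can be expanded in polynomial time. □

PROOF OF THEOREM 1. A recoding is a certificate. Its validity and its loss are checked directly, and its credibilities are computed by Lemma 1. So both problems are in NP.

We reduce from *3-dimensional matching*, which is NP-complete [Garey and Johnson 1979]. Given disjoint sets $X,Y,Z$ of size $q$ and a set $M\subseteq X\times Y\times Z$, it asks whether some triples of $M$ partition $X\cup Y\cup Z$. We may assume that $q\ge2$ and that every element lies in a triple.

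Create one tuple for each element, with the element as its QID. Its value is HIV if the element is in $X$, and non-sensitive otherwise. The taxonomy has the elements as leaves, a node for each triple above its three elements, and a root. Set the weight to 1, $m=3$, and $e=2/(3q-1)$, which is the loss at a node covering three leaves.

Given a matching, recode each element to its triple. This recoding is global, even in the stricter sense that a node which is used receives all the leaves below it. Its loss is $e$. Each QID-EC has one HIV tuple and three parts of size one. Whichever part receives that tuple violates 3-diversity, so nothing is excluded and every credibility is $1/3$.

Conversely, take any 3-confidential recoding, global or local, with loss at most $e$. The original QIDs are distinct, so the part sizes determine each individual's QID-EC. The credibilities of the members of a QID-EC therefore sum to its number of HIV tuples, so at most a third of its tuples are HIV. A third of *all* tuples are HIV, so the proportion is exactly a third in each QID-EC. Thus each QID-EC contains at least three elements, and every tuple loses at least $e$. Since the average is at most $e$, every tuple loses exactly $e$. Each QID-EC therefore sits at a triple and contains all three of its elements. These triples form a matching. □

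*Remark.* The reductions of Wong et al. use $m=2$ for global recoding, and suppression alone for local recoding. Small changes to the preceding proof give both restrictions. We do not recover the binary alphabet of their second reduction, which is not part of their theorem's statement.

—*Global recoding with $m=2$.* List each element of $X$ twice. In a matched class, parts of sizes $2,1,1$ cannot hold two HIV tuples without a violation, so nothing is excluded and every credibility is $1/2$. Conversely, a global recoding again determines each individual's QID-EC, so each QID-EC is exactly half HIV. It then contains both copies of an element of $X$ and at least two other elements. The argument about loss is unchanged.

—*Suppression alone, with $m=3$ and either recoding.* Following Meyerson and Williams [2004], use one attribute of weight $1/|M|$ for each triple. Its value is 1 on the elements of the triple, and a private symbol on each other element. Put $e=1-1/|M|$. Every element misses some triple, so the QIDs are distinct, and as before each QID-EC of a 3-confidential table has at least three tuples. Such a class can keep an attribute only if it equals the corresponding triple. So it keeps at most one attribute, and loss at most $e$ forces a matching. Conversely, given a matching, keep the value 1 in its attributes and suppress everything else. This is a global recoding with loss $e$, and every credibility is $1/3$.

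PROOF OF THEOREM 2. Let $\omega$ be an assignment that is not excluded, and fix a run of MASK that produces it. Let $\omega'$ be obtained from $\omega$ by permuting the owners within each QID-EC of $T^*$. Change the input of the run by giving each individual the published value that s/he owns under $\omega'$, and run MASK again with the same random choices in Step 1.

Step 1 does not read these values, so everyone receives the same generalized QID as before. Its result is therefore $T^*$, with owners $\omega'$. Since $T^*$ is *m*-diverse, Step 2 publishes it unchanged. The two runs agree on everything the adversary knows, so $\omega'$ is not excluded either.

Thus the remaining assignments split into complete orbits under these permutations. Within an orbit, an individual $o$ either owns no tuple or owns each tuple of one QID-EC equally often. At most a fraction $1/m$ of the tuples of that QID-EC have values in $s$. Averaging over the orbits gives $Credibility(o,s,K^{mech})\le1/m$. □

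PROOF OF THEOREM 3. Let the sensitive attribute have two values, HIV and non-sensitive. Let $T$ have $m$ QID-ECs of size $m$, with two HIV tuples in the first and one in each of the others. For $m=2$ this is Table I(a). Every table with these QIDs is already *k*-anonymous, so Step 1 leaves it unchanged. On input $T$, the set $\mathcal V$ contains only the first class, $\mathcal L$ contains the others, and $\mathcal D$ is concentrated at $1/m$. The output $T^*$ therefore has exactly one HIV tuple in each class.

Any input with these QIDs that yields $T^*$ has at least one HIV tuple in each class, because only classes with two or more are distorted. So it has at least $m$ in total. The input $T$ has $m+1$, and its posterior probability is positive. Hence the posterior expected number of individuals with HIV exceeds $m$. There are $m^2$ individuals, so one of them has posterior probability greater than $1/m$. □
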